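# A CORRECTED NONMONOTONE MEMORY GRADIENT METHOD FOR REGULAR OR SEMISMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Narushima (2007) proved global convergence of a nonmonotone memory gradient method for functions with a Lipschitz continuous gradient. We add a correction of the search direction which acts only after short steps. With it, the theorem extends to locally Lipschitz functions that are regular or semismooth, are bounded below, and have bounded subgradients on a level set. The line search still uses function values only. For every infinite run with bisection and line search memory $M$, the lower limit of a Goldstein-type stationarity measure is $O(2^{-M}/(M+1))$, and this order is attained. The lower limit is zero if $M\ge1$ and the first trial step is chosen by a secant rule. It is also zero if a tolerance such as $(k+1)^{-2}$ is added to the acceptance test, and then every line search terminates. Without the correction, the measure can stay above a constant multiple of $1/(M+1)$. Narushima's theorem follows as a special case.

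**Keywords:** Nonlinear programming, nonsmooth optimization, memory gradient method, nonmonotone line search, global convergence.

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x), \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ is locally Lipschitz and one element of the Clarke subdifferential $\partial f(x)$ can be computed at each point. We study iterations

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

and write $f_k=f(x_k)$, $g_k\in\partial f(x_k)$ and $a_k=\|x_{k+1}-x_k\|$. The norm is Euclidean.

Memory gradient methods, which go back to Miele and Cantrell [18], store no matrices. They use directions

$$d_k=-\gamma_kg_k+\frac1m\sum_{i=1}^m\beta_{ki}d_{k-i}, \tag{1.3}$$

where $d_j=0$ for $j<0$. Building on Narushima and Yabe [21], Narushima [20] chose coefficients which satisfy

$$\gamma_k\ge\underline\gamma>0,\qquad \beta_{ki}\ge0,\qquad \beta_{ki}\left(g_k^Td_{k-i}+\|g_k\|\|d_{k-i}\|\right)\le\gamma_k\|g_k\|^2, \tag{1.4}$$

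and combined them with the nonmonotone line search of Grippo et al. [10].

To describe this line search, fix $0<\lambda_1\le\lambda_2$, $0<\lambda_3\le\lambda_4<1$, $\delta\in(0,1)$ and an integer $\bar M\ge0$. Take integers with $M(0)=0$ and $0\le M(k)\le\min\{M(k-1)+1,\bar M\}$, and put $F_k=\max_{0\le j\le M(k)}f_{k-j}$. As in La Cruz et al. [15], we also allow tolerances $\eta_k\ge0$ with $\bar\eta=\sum_k\eta_k<\infty$. The line search of [20] is the case $\eta_k\equiv0$.

**Algorithm 1.1 (Nonmonotone Line Search)**

*Step 0.* Choose a first trial step $\alpha=\alpha_k^{(0)}\in[\lambda_1,\lambda_2]$.

*Step 1.* Return $\alpha_k=\alpha$ if
$$f(x_k+\alpha d_k)\le F_k+\eta_k+\delta\alpha g_k^Td_k. \tag{1.5}$$

*Step 2.* Multiply $\alpha$ by a number in $[\lambda_3,\lambda_4]$ and go to Step 1.

The main theorem of [20] states that $\liminf_k\|g_k\|=0$ if $f$ is smooth and bounded below and its gradient is Lipschitz continuous near the initial level set. Dai [7] gave a general analysis of the line search for Lipschitz gradients.

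Later work has weakened the smoothness requirement. Kanzow and Mehlitz [12] removed global Lipschitz continuity for proximal gradient methods, where the nonsmooth term is handled by its proximal map. Aragón-Artacho et al. [2] analyzed subgradient methods with the above line search for upper-$C^2$ functions, and Kanzow et al. [11] treated the same class with constraints and an averaged reference value. That class excludes convex kinks such as that of $|x|$. At such kinks a gradient method with a line search can converge to a nonstationary point (Wolfe [22], Asl and Overton [3]). Loreto et al. [17] combined conjugate subgradient directions with a nonmonotone line search, but their lower bound on the step size assumes a Lipschitz continuous subgradient.

Convex kinks are usually handled in one of two ways. The methods of Wolfe [22] and Mifflin [19] evaluate subgradients inside the line search and take null steps. Other methods control the steps by prescribed nonsummable sequences [8, 13, 14]. We show that neither device is needed: Algorithm 1.1 with a fixed finite memory and one subgradient per accepted point is enough.

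Since $\|g_k\|$ need not be small near a nonsmooth minimizer, we measure stationarity, in the spirit of Goldstein [9], by

$$\Gamma_k=\min_{0\le p\le k}\left\{\sum_{j=p}^{k-1}a_j+\operatorname{dist}\big(0,\operatorname{conv}\{g_p,\dots,g_k\}\big)\right\}. \tag{1.6}$$

The definition gives

$$\Gamma_k\le\|g_k\|,\qquad \Gamma_{k+1}\le\Gamma_k+a_k. \tag{1.7}$$

If the gradient is $L$-Lipschitz on a set containing the iterates, then $\|g_k\|\le\max\{1,L\}\Gamma_k$. In that case $\liminf_k\Gamma_k=0$ is exactly the conclusion of [20]. In general, if $\Gamma_k\to0$ and $x_k\to\bar x$ along a subsequence, then $0\in\partial f(\bar x)$, because $\partial f$ is upper semicontinuous with compact convex values [6].

We add a correction to (1.3) and prove the following for infinite runs under Assumption 3.1.

- If $M(k)\ge N$ for large $k$, then $\liminf_k\Gamma_k=O((1-\lambda_3)^N/(N+1))$ for arbitrary trial steps. With tolerances such as $\eta_k=(k+1)^{-2}$, the lower limit is zero (Theorem 3.1).
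- With a fixed backtracking factor and a secant rule for $\alpha_k^{(0)}$, the lower limit is zero already for $N=1$ and $\eta_k\equiv0$ (Theorem 3.2).
- Under upper bounds on $\gamma_k$ and on $\|d_k\|/\|g_k\|$ for the directions (1.3), the lower limit is a limit (Theorem 3.3).

Section 2 presents the method and Section 3 contains the convergence proofs. Section 4 shows that the order in Theorem 3.1 is sharp and that the correction cannot be omitted. Section 5 concludes.

## 2. A Corrected Nonmonotone Memory Gradient Method

The method uses (1.3) while the iterates make progress. When they slow down, it keeps its current direction and changes it only if a new subgradient requires this.

The change is a relaxation step for linear inequalities (Agmon [1]), related to the deflection of Camerini et al. [5]. Collecting subgradients in a single vector and restarting after a certain distance are ideas from conjugate subgradient methods [13, 22].

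**Algorithm 2.1 (Corrected Nonmonotone Memory Gradient Method)**

*Step 0.* Choose $x_0\in\mathbf R^n$ and $\rho>0$. Set $k=0$.

*Step 1.* Compute $g_k\in\partial f(x_k)$, and stop if $g_k=0$. Go to Step 2 if $k=0$ or
$$\|w_{k-1}\|\sum_{j=p}^{k-1}a_j>\rho. \tag{2.1}$$
Otherwise go to Step 3.

*Step 2 (ordinary iteration).* Generate $d_k$ by (1.3) and (1.4). Set $w_k=d_k/|g_k^Td_k|$ and $p=k$. Go to Step 4.

*Step 3 (correcting iteration).* Set
$$w_k=\begin{cases}w_{k-1}&\text{if } g_k^Tw_{k-1}\le-\frac12,\\[1mm] w_{k-1}-\dfrac{1+g_k^Tw_{k-1}}{\|g_k\|^2}\,g_k&\text{otherwise.}\end{cases} \tag{2.2}$$
Choose $\gamma_k\ge\underline\gamma$ and set $d_k=\gamma_kw_k/\|w_k\|^2$.

*Step 4.* Find $\alpha_k$ by Algorithm 1.1 and define $x_{k+1}$ by (1.2). Increase $k$ by one and go to Step 1.

A correcting direction is a nonnegative combination of $-g_k$ and $d_{k-1}$. It is therefore again a memory gradient direction, but its coefficients need not satisfy (1.4).

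The angle bound in the first lemma is due to [20]. We include a short proof.

**Lemma 2.1** *In every iteration, $d_k$ is a positive multiple of $w_k$ and $g_k^Tw_k\le-\frac12$. In an ordinary iteration,*

$$\|d_k\|\ge\frac{\underline\gamma}{2}\|g_k\|,\qquad -g_k^Td_k\ge\frac{\|g_k\|\|d_k\|}{\sqrt2},\qquad 1\le\|g_k\|\|w_k\|\le\sqrt2. \tag{2.3}$$

*Proof.* In an ordinary iteration, put $b=\frac1m\sum_i\beta_{ki}\|d_{k-i}\|$. Averaging the last inequality of (1.4) over $i$ gives $\|g_k\|b\le-g_k^Td_k$. Hence $b\le\|d_k\|$, and (1.3) yields $\gamma_k\|g_k\|\le\|d_k\|+b\le2\|d_k\|$.

The component of $d_k$ orthogonal to $g_k$ has norm at most $b$, while its component along $-g_k$ is at least $b$. This proves the second inequality of (2.3). The third follows from the definition of $w_k$, and $g_k^Tw_k=-1$.

For a correcting iteration, the claims follow from Step 3. □

Consider a correcting iteration. If $w_k\ne w_{k-1}$, then $w_k$ is the projection of $w_{k-1}$ onto the half-space $\{w:g_k^Tw\le-1\}$. Thus every $w^*$ in this half-space satisfies

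$$\|w_k-w^*\|^2\le\|w_{k-1}-w^*\|^2-\|w_k-w_{k-1}\|^2\le\|w_{k-1}-w^*\|^2-\frac1{4\|g_k\|^2}. \tag{2.4}$$

It follows that a long vector $w_k$ certifies approximate stationarity.

**Lemma 2.2** *In every iteration, $\Gamma_k\|w_k\|\le\rho+5$.*

*Proof.* For an ordinary iteration, use (1.7) and (2.3).

Let iteration $k$ be correcting, let $p$ be the latest ordinary iteration, and let $\xi$ be the element of least norm in $\operatorname{conv}\{g_p,\dots,g_k\}$. If $\xi\neq0$, then $w^*=-\xi/\|\xi\|^2$ satisfies $g_j^Tw^*\le-1$ for $p\le j\le k$. By (2.4), $\|w_{k-1}-w^*\|\le\|w_p-w^*\|$. Since $\|g_p\|\ge\|\xi\|$, we obtain

$$\|w_{k-1}\|\le\|w_p\|+2\|w^*\|\le\frac{\sqrt2+2}{\|\xi\|}.$$

Thus $\|\xi\|\|w_{k-1}\|\le4$, which also holds if $\xi=0$. As (2.1) fails, we have $\Gamma_k\|w_{k-1}\|\le\rho+4$.

A change in (2.2) preserves the component orthogonal to $g_k$ and gives the parallel component the norm $1/\|g_k\|$. Therefore $\|w_k\|\le\|w_{k-1}\|+1/\|g_k\|$, and (1.7) completes the proof. □

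Since $g_k^Td_k<0$, the line search terminates if $\eta_k>0$, or if $f_k<F_k$, or if $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$. We analyze *infinite runs*, that is, runs in which $g_k\ne0$ for all $k$ and every line search terminates. With positive tolerances, the only other possibility is a stop at a stationary point. With $\eta_k\equiv0$ and nonsmooth $f$, termination of the line searches is a hypothesis.

## 3. Convergence Analysis

Let $\mathcal L=\{x:f(x)\le f_0+\bar\eta\}$, and let $f'(x;z)$ denote the one-sided directional derivative. The following conditions replace the smoothness assumptions of [20].

**Assumption 3.1**

(A1) *$f$ is locally Lipschitz and bounded below on $\mathbf R^n$.*

(A2) *There is a constant $G$ such that $\|g\|\le G$ for all $x\in\mathcal L$ and $g\in\partial f(x)$.*

(A3) *For all $x\in\mathcal L$ and $z\in\mathbf R^n$, the derivative $f'(x;z)$ exists and*
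$$\limsup_{t\downarrow0}\ \max_{g\in\partial f(x+tz)}g^Tz\le f'(x;z).$$

Condition (A2) holds whenever $\mathcal L$ is bounded.

By upper semicontinuity, the left side of (A3) is at most $\max_{g\in\partial f(x)}g^Tz$. A function is Clarke regular when this maximum equals $f'(x;z)$ [6]. Hence (A3) holds for regular functions, including $C^1$, convex and weakly convex functions.

For semismooth functions, $g^Tz$ tends to $f'(x;z)$ as $t\downarrow0$, so (A3) holds again. This covers upper-$C^2$ functions and, by [4], all locally Lipschitz semialgebraic functions. In the terminology of [19], (A3) says that $-f$ is weakly upper semismooth.

Throughout this section we consider an infinite run of Algorithm 2.1. Put

$$R_t=F_t+\sum_{j=t}^{t+\bar M}\eta_j,\qquad \Delta_t=R_t-F_{t+\bar M+1}.$$

The first lemma adapts the backward induction of [10].

**Lemma 3.1** *Suppose that* (A1) *and* (A2) *hold. Then $x_k\in\mathcal L$ for all $k$, $\Delta_t\ge0$ and $\sum_t\Delta_t<\infty$. For each $c>0$ there is a constant $C$ such that*

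$$a_t\le C\Delta_t\quad\text{whenever}\quad\Gamma_t,\dots,\Gamma_{t+\bar M}\ge c.$$

*Proof.* By (1.5) and $M(k+1)\le M(k)+1$,
$$F_{k+1}\le\max\{F_k,f_{k+1}\}\le F_k+\eta_k.$$
Hence $x_k\in\mathcal L$, $\Delta_t\ge0$, and $F_k+\eta_k\le R_t$ for $t\le k\le t+\bar M$. The sequence $\{F_k\}$ is bounded, so $\sum_t\Delta_t<\infty$ by telescoping.

The function $\min\{f,f_0+\bar\eta\}$ is locally Lipschitz, and its gradient has norm at most $G$ wherever it exists. It is therefore $G$-Lipschitz, and $|f_{k+1}-f_k|\le Ga_k$.

Fix $t$, choose $l\in\{t+1,\dots,t+\bar M+1\}$ with $f_l=F_{t+\bar M+1}$, and put $h_k=R_t-f_k$. Then

$$h_l=\Delta_t,\qquad \delta\alpha_k|g_k^Td_k|\le h_{k+1},\qquad h_k\le h_{k+1}+Ga_k\qquad(t\le k<l). \tag{3.1}$$

If $\Gamma_k\ge c$, Lemmas 2.1 and 2.2 give
$$\alpha_k|g_k^Td_k|\ge\frac{a_k}{2\|w_k\|}\ge\frac{c\,a_k}{2(\rho+5)}.$$
With $K=2(\rho+5)/(\delta c)$, it follows that $a_k\le Kh_{k+1}$ and $h_k\le(1+GK)h_{k+1}$. Consequently $a_t\le K(1+GK)^{\bar M}\Delta_t$. □

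Next we show that a run on which $\Gamma_k$ stays away from zero ends on a straight line.

**Lemma 3.2** *Suppose that* (A1) *and* (A2) *hold and that $\liminf_k\Gamma_k>0$. Then $\sum_ka_k<\infty$. Moreover, there is a vector $w\ne0$ such that, for all large $k$, iteration $k$ is correcting and $w_k=w$.*

*Proof.* Let $\Gamma_k\ge c>0$ for $k\ge k_0$. Lemma 3.1 gives $\sum_ka_k<\infty$, and Lemma 2.2 gives $W=\sup_k\|w_k\|<\infty$. By (2.1), the path between two consecutive ordinary iterations is longer than $\rho/W$. Thus there are only finitely many ordinary iterations.

Choose $i\ge k_0$ beyond the last of them such that $\sum_{j\ge i}a_j\le c/2$. By (1.6),
$$\operatorname{dist}(0,\operatorname{conv}\{g_i,\dots,g_k\})\ge c/2\qquad(k\ge i).$$
The element $\xi$ of least norm in the closed convex hull of $\{g_j:j\ge i\}$ is therefore nonzero, and $w^*=-\xi/\|\xi\|^2$ satisfies $g_k^Tw^*\le-1$ for all $k\ge i$.

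By (2.4), each further change of $w_k$ reduces $\|w_k-w^*\|^2$ by at least $1/(4G^2)$. Only finitely many changes can occur. □

In the situation of Lemma 3.2, the iterates converge to a point $\bar x\in\mathcal L$. We define

$$u=\frac w{\|w\|},\quad T_k=\sum_{j\ge k}a_j,\quad q_k=\frac{T_{k+1}}{T_k},\quad \mu=f'(\bar x;-u),\quad \Lambda=f'(\bar x;-u)+f'(\bar x;u).$$

For large $k$ we have $x_k=\bar x-T_ku$, so no trial point beyond $\bar x$ is accepted. The next lemma shows that this forces the slope $\mu$ to be very small compared with the jump $\Lambda$. The reason is that $T_k$ decreases geometrically, while $F_k$ still contains an older function value.

**Lemma 3.3** *Suppose that Assumption 3.1 holds, that $\liminf_k\Gamma_k>0$, and that $M(k)\ge N$ for all large $k$, where $N\ge0$ is an integer. Then*
$$\mu\ge\frac1{2\|w\|},\qquad 0<\Lambda\le\operatorname{diam}\partial f(\bar x).$$
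*For large $k$ we have $q_k\le1-\lambda_3$, and as $k\to\infty$,*

$$(1-\delta)\mu+\frac{\eta_k}{T_{k-N}}\le\frac{\Lambda}{\lambda_3}(1-\lambda_3-q_k)\prod_{i=1}^Nq_{k-i}+o(1). \tag{3.2}$$

*Proof.* Lemma 2.1 and (A3) with $z=-u$ give

$$\frac1{2\|w\|}\le-g_k^Tu\le\mu+o(1), \tag{3.3}$$

which proves the bound on $\mu$. The inequalities $f'(\bar x;\pm u)\le\max_{g\in\partial f(\bar x)}(\pm g^Tu)$ give $\Lambda\le\operatorname{diam}\partial f(\bar x)$.

Since $x_k+tu=\bar x+(t-T_k)u$, the definition of the directional derivatives yields

$$f(x_k+tu)=f(\bar x)+\mu(T_k-t)+\Lambda\max\{t-T_k,0\}+o(T_k), \tag{3.4}$$

uniformly for $t/T_k$ in any bounded subset of $[0,\infty)$. By (3.3) and (3.4), in the same range,

$$f(x_k+tu)-f_k-\delta tg_k^Tu\le-(1-\delta)\mu t+\Lambda\max\{t-T_k,0\}+o(T_k). \tag{3.5}$$

Hence, for large $k$, every trial step of length $t\in[\lambda_3T_k,T_k]$ passes (1.5).

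The first trial step has length at least $\lambda_1\underline\gamma/\|w\|$, which exceeds $T_k$ for large $k$. The accepted length $a_k$ is less than $T_k$. The first trial length below $T_k$ is at least $\lambda_3T_k$, so it is the accepted one. Thus $a_k\ge\lambda_3T_k$, that is, $q_k\le1-\lambda_3$. Also, the last rejected length $t_k$ satisfies

$$T_k\le t_k\le\frac{a_k}{\lambda_3}=\frac{1-q_k}{\lambda_3}\,T_k. \tag{3.6}$$

Since $t_k$ is rejected and $F_k\ge f_{k-N}$,
$$f(x_k+t_ku)>f_{k-N}+\eta_k+\delta t_kg_k^Tu.$$
We insert (3.3), (3.4) and $f_{k-N}=f(\bar x)+\mu T_{k-N}+o(T_{k-N})$, and obtain
$$\mu T_{k-N}+\eta_k\le\mu T_k-(1-\delta)\mu t_k+\Lambda(t_k-T_k)+o(T_{k-N}).$$
Here $\mu T_k-(1-\delta)\mu t_k\le\delta\mu T_k\le\delta\mu T_{k-N}$. Therefore
$$(1-\delta)\mu T_{k-N}+\eta_k\le\Lambda(t_k-T_k)+o(T_{k-N}).$$

As $\mu>0$ and $t_k\ge T_k$, this forces $\Lambda>0$. We now use the upper bound in (3.6) and divide by $T_{k-N}$ to get (3.2). □

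We can now prove the main theorem. It holds for all choices of subgradients, coefficients and trial steps that the algorithm permits.

**Theorem 3.1** *Suppose that Assumption 3.1 holds. Consider an infinite run of Algorithm 2.1 with $M(k)\ge N$ for all large $k$, where $N\ge0$ is an integer. Then either*

$$\liminf_{k\to\infty}\Gamma_k=0, \tag{3.7}$$

*or $\sum_ka_k<\infty$, the iterates converge to a point $\bar x$, and for all large $k$*

$$\Gamma_k\le\frac{2(\rho+5)}{\lambda_3(1-\delta)}\cdot\frac{(1-\lambda_3)^{N+1}}{N+1}\,\operatorname{diam}\partial f(\bar x). \tag{3.8}$$

*If $\sup_k\eta_k(1-\lambda_3)^{-k}=\infty$, for example if $\eta_k=(k+1)^{-2}$, then* (3.7) *holds.*

*Proof.* Suppose that (3.7) fails, so that Lemmas 3.2 and 3.3 apply. Let $q=\limsup_kq_k\le1-\lambda_3$. Passing to the limit in (3.2) along a subsequence with $q_k\to q$ gives

$$(1-\delta)\mu\le\frac\Lambda{\lambda_3}(1-\lambda_3-q)q^N\le\frac\Lambda{\lambda_3}\cdot\frac{(1-\lambda_3)^{N+1}}{N+1},$$

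where $q^0=1$. The last step uses $(N+1)s^N(1-s)\le1-s^{N+1}\le1$ for $s=q/(1-\lambda_3)$. By Lemmas 2.2 and 3.3, $\Gamma_k\le(\rho+5)/\|w\|\le2(\rho+5)\mu$ for large $k$. This proves (3.8).

The right side of (3.2) is bounded, so $\eta_k=O(T_{k-N})=O((1-\lambda_3)^k)$. This proves the last assertion. □

Since $\operatorname{diam}\partial f(\bar x)\le2G$, bisection ($\lambda_3=\lambda_4=\frac12$) with the usual choice $M(k)=\min\{k,\bar M\}$ gives

$$\liminf_{k\to\infty}\Gamma_k\le\frac{4(\rho+5)G}{1-\delta}\cdot\frac{2^{-\bar M}}{\bar M+1}.$$

If $f$ is $C^1$, the diameter in (3.8) is zero and (3.7) holds for every memory. In particular, we recover Theorem 3.1 of [20] for the uncorrected method.

**Corollary 3.1** *Let $f$ be $C^1$ and bounded below, let $\eta_k\equiv0$, and let $\nabla f$ be $L$-Lipschitz on a neighborhood of $\mathcal L$. Then every infinite run of* (1.2)–(1.4) *with Algorithm 1.1 is a run of Algorithm 2.1 for every*
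$$0<\rho<\rho_0=\min\{\lambda_1\underline\gamma/2,\ \sqrt2\lambda_3(1-\delta)/L\},$$
*and it satisfies $\liminf_k\|g_k\|=0$.*

*Proof.* Let $x\in\mathcal L$, and let $v$ be a unit vector with $\kappa=-\nabla f(x)^Tv>0$. The inequality
$$f(x+tv)\le f(x)-\kappa t+Lt^2/2$$
holds as long as the segment from $x$ to $x+tv$ stays in the neighborhood. For $t\le2\kappa/L$, it keeps the segment in the closed set $\mathcal L$. By continuation, it holds on all of $[0,2\kappa/L]$.

Taking the steepest descent direction and $t=\kappa/L$ gives $\|\nabla f(x)\|^2\le2L(f_0-\inf f)$. Hence Assumption 3.1 holds.

Taking $x=x_k$ and $v=d_k/\|d_k\|$ shows that all lengths $t\le2(1-\delta)\kappa/L$ pass (1.5). By (2.3), $a_k\ge\rho_0\|g_k\|$, and so $a_k\|w_k\|\ge\rho_0>\rho$. Thus (2.1) always holds and every iteration is ordinary. Theorem 3.1 and $\|g_k\|\le\max\{1,L\}\Gamma_k$ finish the proof. □

The error in (3.8) can also be removed without tolerances, by using the freedom in the first trial step. Locating a kink by intersecting two lines is a familiar device in one-dimensional minimization (see [16]). Here it costs no additional evaluations.

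**Secant rule.** Let $\lambda_3=\lambda_4=\sigma$ and $\lambda_2\ge\lambda_1/\sigma$. If the $k$-th line search rejected at least two trial steps, then $\varphi_k(t)=f(x_k+td_k/\|d_k\|)$ is known at
$$t=0,\quad a_k,\quad a_k/\sigma,\quad a_k/\sigma^2.$$
Form the secant of $\varphi_k$ through the first two nodes and the secant through the last two. Suppose that they meet at a single abscissa $\tau_k$ and that $0<\tau_k-a_k\le\lambda_1\|d_{k+1}\|$. Then choose $\alpha_{k+1}^{(0)}\in[\lambda_1,\lambda_1/\sigma]$ such that
$$\sigma^i\alpha_{k+1}^{(0)}\|d_{k+1}\|=\tau_k-a_k\quad\text{for some integer } i\ge0.$$
In all other cases the first trial step is arbitrary.

**Theorem 3.2** *Suppose that Assumption 3.1 holds. Consider an infinite run of Algorithm 2.1 which uses the secant rule and has $M(k)\ge1$ for all large $k$. Then $\liminf_k\Gamma_k=0$. The choice $\eta_k\equiv0$ is allowed.*

*Proof.* Suppose not, and apply Lemma 3.3 with $N=1$. Inequality (3.2) shows that

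$$\liminf_{k\to\infty}q_k>0. \tag{3.9}$$

The first trial lengths are bounded away from zero and $a_k\to0$. Hence at least two trial steps are rejected when $k$ is large.

In the variable $s=t/T_k$, (3.6) places the first two nodes in $[0,1]$ and the last two in $[1,\sigma^{-2}]$. Within each pair, the nodes are at least $\min\{\sigma,\sigma^{-1}-1\}$ apart. By (3.4), the two secants of $(\varphi_k(T_ks)-f(\bar x))/T_k$ therefore converge to the lines $\mu(1-s)$ and $(\mu-\Lambda)(1-s)$.

Since $\Lambda>0$, these lines meet only at $s=1$. Thus $\tau_k$ exists for large $k$ and $\tau_k=T_k+o(T_k)$. By (3.9),
$$\tau_k-a_k=T_{k+1}+o(T_k)=(1+o(1))T_{k+1}.$$

The secant rule therefore applies for all large $k$. By (3.5), the length $\tau_k-a_k$ passes the test in iteration $k+1$. The search accepts this length or an earlier, longer one, so $a_{k+1}\ge(1+o(1))T_{k+1}$. Hence $q_{k+1}\to0$, contrary to (3.9). □

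Finally we consider a restricted version of the method, in which there are constants $\hat\gamma$ and $\hat c$ such that

$$\gamma_k\le\hat\gamma\ \text{ in all iterations},\qquad \|d_k\|\le\hat c\|g_k\|\ \text{ in ordinary iterations}. \tag{3.10}$$

The restricted coefficients of [20] satisfy the second bound, by Lemma 3.2 of that paper.

**Theorem 3.3** *Suppose that Assumption 3.1 holds. On every infinite run of Algorithm 2.1 which satisfies* (3.10)*, the sequence $\{\Gamma_k\}$ converges. Hence, whenever Theorem 3.1 or 3.2 gives* (3.7)*, we have $\lim_k\Gamma_k=0$, and every accumulation point $\bar x$ of the iterates satisfies $0\in\partial f(\bar x)$.*

*Proof.* By Lemma 2.1, $\|d_k\|^2\le\sqrt2\hat c\,|g_k^Td_k|$ in ordinary iterations and $\|d_k\|^2\le2\hat\gamma|g_k^Td_k|$ in correcting ones. Since $\alpha_k\le\lambda_2$, (3.1) gives a constant $K$, independent of $t$, such that
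$$a_k\le K\sqrt{h_{k+1}},\qquad h_k\le h_{k+1}+GK\sqrt{h_{k+1}}\qquad(t\le k<l).$$
Now $h_l=\Delta_t\to0$, and at most $\bar M$ applications of the second inequality lead from $h_l$ to $h_{t+1}$. Hence $a_t\to0$.

The sequence $\{\Gamma_k\}$ lies in $[0,G]$. Suppose that $\liminf_k\Gamma_k<c<c'<\limsup_k\Gamma_k$. Then there are arbitrarily large indices $i<j$ with $\Gamma_i<c$, $\Gamma_j>c'$, and $\Gamma_t\ge c$ for $i<t\le j$.

Lemma 3.1 applies to every $t$ with $i<t\le j-\bar M$. With (1.7), this gives
$$c'-c\le\sum_{t=i}^{j-1}a_t\le C\sum_{t>i}\Delta_t+(\bar M+1)\sup_{t\ge i}a_t.$$
The right side tends to zero as $i\to\infty$, a contradiction. The statement on accumulation points follows from the remark after (1.7). □

## 4. Examples

The first example shows that the dependence of (3.8) on the memory cannot be improved when the trial steps are arbitrary.

**Proposition 4.1** *Let $\lambda_3=\lambda_4=\sigma$, $\lambda_1=\underline\gamma=1$, $\lambda_2=1/\sigma$, $\eta_k\equiv0$ and $M(k)=\min\{k,\bar M\}$ with $\bar M\ge1$. Put*
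$$\varepsilon=\frac{(1-\sigma)^{\bar M+1}}{3(\bar M+1)},\qquad f(y,z)=\max\{-\varepsilon y,\ y+z,\ -1\}.$$
*For all $\rho$ and $\delta$, Algorithm 2.1 has an infinite run with $\Gamma_k=\varepsilon$ for all $k$. Its limit $\bar x$ satisfies $\operatorname{diam}\partial f(\bar x)\le2$ and $\operatorname{dist}(0,\partial f(\bar x))\ge\varepsilon/2$.*

*Proof.* Take $\gamma_k=1$ and $\beta_{ki}=0$. Put $q=(1-\sigma)\bar M/(\bar M+1)$ and $T_k=\varepsilon q^k$. We show that $x_k=(-T_k,0)$ is a run.

At these points $f_k=\varepsilon T_k$ and $g_k=(-\varepsilon,0)$. Both kinds of iteration give $w_k=(1/\varepsilon,0)$ and $d_k=(\varepsilon,0)$. Since $(1-q)T_k<\varepsilon$, we can choose $\alpha_k^{(0)}\in[1,1/\sigma]$ so that $(1-q)T_k$ is among the trial lengths. This length passes (1.5), because $f$ is affine along the step.

At every longer trial step, the value of $f$ is at least
$$\left(\frac{1-q}\sigma-1\right)T_k=\frac{1-\sigma}{\sigma(\bar M+1)}T_k>\varepsilon q^{-\bar M}T_k\ge F_k,$$
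where we used $(1+1/\bar M)^{\bar M}<3$. These steps are rejected, so $x_{k+1}=(-T_{k+1},0)$.

All $g_k$ are equal, and hence $\Gamma_k=\varepsilon$. The limit is the origin, where $\partial f$ is the segment joining $(-\varepsilon,0)$ and $(1,1)$. Its length $\ell$ is at most $2$, and the line containing it has distance $\varepsilon/\ell$ from zero. □

The second example shows that the uncorrected method can have an error of order at least $1/(\bar M+1)$, whatever coefficients and trial steps are used, and even with tolerances. The function is the one used in [3] for a monotone line search.

**Proposition 4.2** *Fix $\delta,\lambda_1,\dots,\lambda_4,\underline\gamma$ and $\{\eta_k\}$. There is a constant $c>0$ with the following property. For each $\bar M$, put $\varepsilon=c/(16(\bar M+1))$ and*
$$f(y,z)=\max\{|y|+\varepsilon z,\ -Z\},\qquad x_0=(1,0),$$
*with $Z$ sufficiently large. Consider any infinite run of* (1.2)–(1.4) *with Algorithm 1.1 in which $g_k$ is the gradient of an active affine piece. Then $\Gamma_k\ge\varepsilon$ for all $k$, and the run converges to a point that is not a minimizer.*

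*Proof.* Put $P=\bar M+1$, $B=2(1+\bar\eta)$ and
$$c=\frac\delta{\sqrt2}\min\left\{\frac{\lambda_3}4,\ \frac{\lambda_1\underline\gamma}{2B}\right\}<1.$$
We first consider runs on $\phi(y,z)=|y|+\varepsilon z$, and write $x_k=(y_k,z_k)$. Then $g_k=(\pm1,\varepsilon)$, so $\Gamma_k\ge\varepsilon$. Each $d_k$ is a nonnegative combination of the vectors $-g_j$, so $z_k$ is nonincreasing.

Fix a multiple $t$ of $P$. Put $V_k=R_t-\varepsilon z_k$ for $t\le k\le t+P$, and $U_k=F_k+\eta_k-\varepsilon z_k$. Then $|y_k|\le U_k\le V_k$ for $t\le k<t+P$. Assume inductively that $V_t\le B/2$, which is true for $t=0$.

We bound the steps from above. By (2.3), the first component of $v=d_k/\|d_k\|$ has modulus at least $1/\sqrt2-\varepsilon$. Since $\varepsilon<1/10$,
$$\phi(x_k+av)\ge a/2-|y_k|+\varepsilon z_k\qquad(a\ge0).$$
Every length that passes (1.5) is therefore at most $4V_k$. Hence $V_{k+1}\le(1+4\varepsilon)V_k$, and

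$$V_t\le V_k\le e^{c/4}V_t\le(1+c/2)V_t\le B\qquad(t\le k\le t+P). \tag{4.1}$$

Next we bound the steps from below. Every length $a\le U_k/4$ passes (1.5). Indeed, if $|y_k|\ge U_k/4$, then $\phi$ is affine along the step. Otherwise $F_k+\eta_k-f_k=U_k-|y_k|\ge3a$, while $\phi$ is $\sqrt2$-Lipschitz and $\|g_k\|\le\sqrt2$.

It follows that $a_k\ge\min\{\lambda_3U_k/4,\lambda_1\underline\gamma/2\}$, and so $\delta a_k/\sqrt2\ge cU_k$. By (1.5) and (2.3),
$$R_t-f_{k+1}\ge(V_k-U_k)+cU_k\ge cV_k\ge cV_t\qquad(t\le k<t+P).$$
Thus $F_{t+P}\le R_t-cV_t$, and (4.1) gives $F_{t+P}-\varepsilon z_{t+P}\le(1-c/2)V_t$.

Let $b_i$ be the value of $V_t$ for the block starting at $t=iP$, and let $e_i$ be the sum of the tolerances in that block. We have shown that
$$b_0=1+e_0,\qquad b_{i+1}\le(1-c/2)b_i+e_{i+1}.$$
Hence $b_{i+1}\le B/2$, which closes the induction, and $\sum_ib_i\le B/c$. Each step in block $i$ has length at most $8b_i$, so the path has length at most $S=8PB/c$. These estimates also apply to finite initial parts of a run.

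Now take $Z>\varepsilon(S+4B)$, so that $f=\phi>-Z$ within distance $S+4B$ of $x_0$. Suppose that a run on $f$ has so far been a run on $\phi$. A trial step that passes for $f$ passes for $\phi$, since $\phi\le f$. A trial step that passes for $\phi$ has length at most $4B$, so it passes for $f$. By induction, every run on $f$ is a run on $\phi$. It converges to a point where $f>-Z=\min f$. □

## 5. Conclusion

We have extended the global convergence theorem of [20] from functions with a Lipschitz continuous gradient to the regular or semismooth functions covered by Assumption 3.1. The extension needs a correction of the direction, and under the assumptions of [20] this correction is never used when $\rho$ is small.

On infinite runs with arbitrary trial steps, the remaining stationarity error decreases exponentially with the line search memory, and its order is sharp. Polynomially decreasing summable tolerances remove the error, and so does the secant rule with a memory of at least one.

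Our results are asymptotic. We have not bounded the number of iterations or tested the method numerically, and the practical choice of $\rho$ remains to be studied.

## References

[1] S. Agmon: The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, **6** (1954), 382–392.

[2] F.J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, and D. Torregrosa-Belén: Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341 (2025).

[3] A. Asl and M.L. Overton: Analysis of the gradient method with an Armijo-Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517 (2017).

[4] J. Bolte, A. Daniilidis, and A. Lewis: Tame functions are semismooth. *Mathematical Programming*, **117** (2009), 5–19.

[5] P.M. Camerini, L. Fratta, and F. Maffioli: On improving relaxation methods by modified gradient techniques. *Mathematical Programming Study*, **3** (1975), 26–34.

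[6] F.H. Clarke: *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[7] Y.H. Dai: On the nonmonotone line search. *Journal of Optimization Theory and Applications*, **112** (2002), 315–330.

[8] O.P. Ferreira, G.N. Grapiglia, E.M. Santos, and J.C.O. Souza: A subgradient method with non-monotone line search. *Computational Optimization and Applications*, **84** (2023), 397–420.

[9] A.A. Goldstein: Optimization of Lipschitz continuous functions. *Mathematical Programming*, **13** (1977), 14–22.

[10] L. Grippo, F. Lampariello, and S. Lucidi: A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, **23** (1986), 707–716.

[11] C. Kanzow, J. Krüger, and L. Lehmann: Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517 (2026).

[12] C. Kanzow and P. Mehlitz: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. arXiv:2112.01798 (2021).

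[13] I.V. Konnov: A non-monotone conjugate subgradient type method for minimization of convex functions. arXiv:1904.06342 (2019).

[14] N. Krejić, N. Krklec Jerinkić, and T. Ostojić: Spectral projected subgradient method for nonsmooth convex optimization problems. arXiv:2203.12681 (2022).

[15] W. La Cruz, J.M. Martínez, and M. Raydan: Spectral residual method without gradient information for solving large-scale nonlinear systems of equations. *Mathematics of Computation*, **75** (2006), 1429–1448.

[16] C. Lemaréchal and R. Mifflin: Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions. *Mathematical Programming*, **24** (1982), 241–256.

[17] M. Loreto, T. Humphries, C. Raghavan, K. Wu, and S. Kwak: A new spectral conjugate subgradient method with application in computed tomography image reconstruction. arXiv:2309.15266 (2023).

[18] A. Miele and J.W. Cantrell: Study on a memory gradient method for the minimization of functions. *Journal of Optimization Theory and Applications*, **3** (1969), 459–470.

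[19] R. Mifflin: An algorithm for constrained optimization with semismooth functions. *Mathematics of Operations Research*, **2** (1977), 191–207.

[20] Y. Narushima: A nonmonotone memory gradient method for unconstrained optimization. *Journal of the Operations Research Society of Japan*, **50** (2007), 31–45.

[21] Y. Narushima and H. Yabe: Global convergence of a memory gradient method for unconstrained optimization. *Computational Optimization and Applications*, **35** (2006), 325–346.

[22] P. Wolfe: A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, **3** (1975), 145–173.
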